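\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\BPP}{\mathsf{BPP}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}

\title{No Efficient Learner Is Universal for Its Own Runtime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nakkiran's Turing-universal learner matches the learning curve of every $O(n^2)$-time learner on every distribution, up to an additive $O(\sqrt{\log\log n/n})$. It takes slightly more than quadratic time itself. We prove, with no complexity assumption, that some slowdown is necessary. Every learner with runtime $n^t$ loses by $n^{-1/2+\Omega(1/t)}$, infinitely often on some fixed distribution, to a \emph{wrapper} that turns a small fraction of the data into $O(n)$ synthetic examples and calls that same learner once.

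The obstacle is computational. We construct a computable learner that matches all of its own wrappers at the original rate, and a polynomial-space learner that nearly does. It follows that the order $1/t$ in our lower bound cannot be improved without separating $\BPP$ from $\PSPACE$. If one-way functions exist, the best additive term attainable in polynomial time is $(\log n)^{-1+o(1)}$.
\end{abstract}

\section{Introduction}

A learning algorithm receives $n$ independent examples from an unknown distribution and returns a predictor. Its \emph{learning curve} $G(n)$ is the expected test error of that predictor. Nakkiran~\cite{nakkiran} showed that one algorithm $\cA^*$ has nearly the best curve on all distributions at once. If any $O(n^2)$-time learner has curve $G$, then the curve $G^*$ of $\cA^*$ on the same distribution eventually satisfies
\begin{equation}\label{eqn:intro}
G^*(n)\le G(0.99n)+15\sqrt{\frac{\log\log n}{n}}.
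\end{equation}
Thus $\cA^*$ inherits every scaling law $n^{-\alpha}$ with $\alpha<1/2$. The price is a polylogarithmic slowdown, which places $\cA^*$ just outside the class it competes with. Can the slowdown be removed, so that the quadratic-time learners have a best member?

We show that it cannot. A \emph{wrapper} around a learner $\cA$ converts its examples into a constant factor more synthetic examples, trains $\cA$ once on them, and uses the result to predict. Wrapping a quadratic-time learner gives another one, so a best member of the class would have to keep up with its own wrappers. We call the additive term that a learner needs in~\eqref{eqn:intro} against its own wrappers its \emph{self-regret}. We prove the following bounds on it.

\begin{center}
\begin{tabular}{lll}
\hline
Resources & Assumption & Self-regret\\
\hline
Time $O(n^t)$ & none & at least $n^{-1/2+\Omega(1/t)}$\\
Any finite time & none & $O(\sqrt{\log\log n/n})$ is attainable\\
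Polynomial space & none & $O(n^{-1/2+\theta})$ is attainable, for each $\theta>0$\\
Polynomial time & $\BPP=\PSPACE$ & $O(n^{-1/2+\theta})$ is attainable, for each $\theta>0$\\
Polynomial time & one-way functions & the optimum is $(\log n)^{-1+o(1)}$\\
\hline
\end{tabular}
\end{center}

The first row rules out~\eqref{eqn:intro} without slowdown, even if $0.99$ is replaced by an arbitrarily small constant. The second row shows that self-reference alone causes no contradiction. The last two rows show that the size of the loss in polynomial time depends on open questions in complexity theory.

\paragraph{Proof Overview.}
Direct diagonalization is difficult, because the learner is randomized and sees labeled examples of any function we design against it. We show instead that a learner with small self-regret could borrow an arbitrary polynomial amount of time.
\begin{itemize}
\item Take a function $f$ that is computable in time $N^C$ but not learnable in time $N$.
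\item Hide a small table of values of $f$ behind label noise, at geometrically growing sample sizes $n_0<\dots<n_J$. Increase the noise with the size, so that each sample reveals little about the table.
\item A wrapper can then manufacture a sample of size $n_{j+1}$ from a fraction of a sample of size $n_j$. At size $n_J$ it has enough time to compute $f$.
\item A learner that keeps up with this wrapper recovers the table at size $n_J$, hence at size $n_{J-1}$, and so on. At size $n_0$ it has too little time to do so.
\end{itemize}

For the upper bound, we would like to choose among the learner's own wrappers using a holdout set. This is an infinite recursion on growing samples. We add a default choice: the Bayes predictor for a prior under which samples are produced by chains of wrappers. The learner leaves the default only when a wrapper wins by a margin. Under the prior, a win is unlikely. The probabilities of wins along a chain of calls also multiply, because no call sees its caller's holdout set. Every sample has positive prior weight, so a long chain of wins is unlikely from any starting sample. The recursion can therefore be cut at a finite depth.

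\paragraph{Remarks on Real Machines.}
A wrapper is a data augmentation pipeline with pre- and post-processing. Synthetic examples contain no new information about the distribution. They do buy computation, when a training procedure sets its budget by the size of its dataset. Our lower bound says that every polynomial-time procedure can be improved in this way on some distribution.

\paragraph{Limitations.}
Our hard distributions are artificial and depend on the learner, and the gaps occur at infinitely many sample sizes rather than at all of them. The unconditional bound concerns the additive term in~\eqref{eqn:intro}, on a distribution with label noise. Our wrappers use random coins. A wrapped learner has a larger constant in its runtime than the original, so we do not rule out constant slowdown against competitors limited to exactly $T(n)$ steps. The upper bounds cover one call to the learner, and are not practical.

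\paragraph{Remarks on No-Free-Lunch.}
Putnam~\cite{putnam} observed that a computable sequence predictor fails on the computable sequence that always contradicts it. One might expect a similar obstacle to any learner that competes with programs built from itself. In sequential settings, reflective oracles~\cite{ftc,ltf} avoid this obstacle by giving up computability. For i.i.d.\ data and a single call, our construction keeps computability. The lower bound shows that it must give up polynomial time.

\paragraph{Related Works.}
Universal learners descend from Levin's search~\cite{levin}. Goldreich and Ron~\cite{gr} gave one for PAC learning, with an overhead that depends on the competitor. Tradeoffs between time and samples are known under cryptographic assumptions~\cite{dgr} and, more recently, from $\mathsf{NP}$-hardness~\cite{bkst}. Our separation needs no assumption, and is between learners whose runtimes differ by a constant factor. Jones~\cite{jones} proved a constant-factor hierarchy for deterministic computation. Hierarchies for randomized computation are much less understood; see~\cite{los}.

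We borrow several ideas. The function $f$ comes from a variant of the arguments of Barak~\cite{barak} and Fortnow and Santhanam~\cite{fs}, using~\cite{iw,tv}. The descent through sample sizes resembles delayed diagonalization~\cite{zak}. Exchanging signal strength for more examples resembles cloning in average-case reductions~\cite{bbh}. Our prior is in the spirit of Solomonoff~\cite{solomonoff}, and its use was suggested by Bennett's slow growth law~\cite{bennett}. We score the default predictor by progressive validation~\cite{bkl}.

\section{Formal Statements}

\subsection{Definitions}

Inputs are binary strings, labels are $\pm1$, and logarithms are base $2$. A \emph{learner} is a pair of multitape Turing machines. The first is randomized and maps $n$ examples to a model. The second is deterministic and maps a model and an input to a label; for a fixed model we call this map the \emph{predictor}. Time and space bounds apply to both machines and depend only on $n$. Examples arrive on a one-way tape, on which a machine can skip the rest of a string in one step. We write
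\[
\cL_\cD(h)=\Pr_{(x,y)\sim\cD}[h(x)\ne y],
\qquad
G_{\cA,\cD}(n)=\E_{S\sim\cD^n}[\cL_\cD(\cA(S))],
\]
where the expectation includes the learner's coins. A distribution is \emph{finite} if it has finite support and rational probabilities.

A \emph{wrapper} $W$ consists of an integer $K\ge1$ and two machines, each running in time $O(m^2)$ when the wrapper is given $m$ examples. The first is randomized and outputs a state and exactly $Km$ synthetic examples. The second is deterministic and maps the state and an input to a label, making at most one query to a predictor. The learner $W^\cA$ answers this query with the predictor obtained by training $\cA$ on the synthetic examples. If $\cA$ runs in time $T(n)$, then $W^\cA$ runs in time $O(T(Km)+m^2)$.

A learner $\cA$ has \emph{self-regret} $\eps(n)$ if, for every wrapper $W$ and distribution $\cD$,
\[
G_{\cA,\cD}(n)\le G_{W^\cA,\cD}(\lfloor0.99n\rfloor)+\eps(n)
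\qquad\text{for all large } n.
\]
A wrapper may ignore $\cA$, so this includes competing with every quadratic-time learner.

\subsection{Statements}

All proofs are in Appendix~\ref{app:proofs}. The lower bound rests on the fact that a single wrapper wins near every finite distribution.

\begin{lemma}[A Winning Wrapper]\label{lem:main}
There is an absolute constant $\kappa>0$ with the following property. Let $\cA$ run in time $O(n^t)$, where $t\ge2$, and let $c\in(0,1]$ be rational. There is a wrapper $W$ with $K\ge2$ such that, for every finite $\cD'$ and every $\eta>0$, some finite $\cD''$ and some $n\ge1/\eta$ satisfy:
\begin{enumerate}
\item $\cD''$ is within total variation $\eta$ of $\cD'$, and its inputs have at most $n^\eta$ bits.
\item $G_{\cA,\cD''}(n)\ge G_{W^\cA,\cD''}(\lfloor cn\rfloor)+2n^{-1/2+\kappa/t}$.
\end{enumerate}
\end{lemma}

Applying the lemma repeatedly produces one fixed distribution.

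\begin{theorem}[Unconditional Lower Bound]\label{thm:lower}
For $\cA$, $t$ and $c$ as in Lemma~\ref{lem:main}, there are a wrapper $W$ with $K\ge2$ and a distribution $\cD$ such that, for infinitely many $n$,
\[
G_{\cA,\cD}(n)\ge G_{W^\cA,\cD}(\lfloor cn\rfloor)+n^{-1/2+\kappa/t}.
\]
At these sizes, with probability $1-O(1/n)$, all training and test inputs have $n^{o(1)}$ bits.
\end{theorem}

The last sentence ensures that $\cA$ has ample time to read its data. Since the runtime classes below are closed under wrapping, we obtain the following.

\begin{corollary}[Slowdown Is Necessary]\label{cor:slowdown}
For $t\ge2$, none of the runtime classes $O(n^t)$, $\widetilde O(n^t)$ and $n^{t+o(1)}$ contains a learner that satisfies~\eqref{eqn:intro} against every member of the class.
\end{corollary}

\begin{remark}
The corollary is tight on machines with constant-overhead simulation, when predictors take time $O(n^{t-1})$ so that validation fits in the budget. Nakkiran notes that his number $k(n)$ of candidates may grow arbitrarily slowly. Giving each candidate $k(n)$ times the nominal budget costs $O(k(n)^2n^t)$. Our wrapper adds only $O(n)$ to prediction time, so the corollary also covers this class. Here an arbitrarily slowly growing slowdown suffices, and a constant one does not.
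\end{remark}

We next construct a learner with small self-regret. Enumerate all candidate wrappers $W_1,W_2,\dots$ so that $W_i$ has $K\le i$. For a sample $S=(z_1,\dots,z_n)$ with $z_r=(x_r,y_r)$, put $m=\lfloor0.99n\rfloor$ and $k=\lfloor\log n\rfloor$. At size $n$ we truncate training and test inputs to $n^3$ bits, stop each machine of $W_i$ after $n^3$ steps, and replace malformed outputs by fixed ones. For a genuine wrapper and large $n$, this changes nothing. Let $\Omega_n$ be the finite set of truncated samples of size $n\ge1$.

Fix a computable, nondecreasing, integer-valued function $\lambda(n)\ge2+\log\log(n+1)$. For $S\in\Omega_n$, define
\[
\mu_0(S)=2^{-4n^4},\qquad
\Pi(S,S')=4^{-\lambda(n)}\sum_{i=1}^k\Pr[W_i\text{ turns }z_1,\dots,z_m\text{ into }S'],\qquad
\mu=\sum_{d\ge0}\mu_0\Pi^d .
\]
Here $S'$ is truncated according to its own size. Thus $\mu(S)$ is a sum over paths $S_0\to\dots\to S_d=S$. The \emph{cost} of such a path is $\sum_{j<d}\lambda(|S_j|)$, where $|S_j|$ counts examples. Let $\widetilde\mu(S)$ be the finite sum over paths of cost at most $4n^4$.

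Normalize $\widetilde\mu$ to a probability distribution on $\Omega_n$. For $m<r\le n$, the \emph{default predictor} $b_r(x)$ returns the more likely value of $y_r$ under this distribution, given $z_1,\dots,z_{r-1}$ and $x_r=x$. All ties are broken in a fixed way.

\begin{algorithm}[h]
\caption{Recursive learner $R(S,B)$ with integer budget $B\ge0$}\label{alg:rec}
\begin{algorithmic}[1]
\State $\hat L_0\gets\frac1{n-m}\sum_{r>m}\mathbf 1\{b_r(x_r)\ne y_r\}$ and $\tau\gets\sqrt{8\lambda(n)/(n-m)}$
\If{$B\ge\lambda(n)$}
  \For{$i=1$ to $k$}
    \State Run $W_i$ on $z_1,\dots,z_m$, with $R(\cdot,B-\lambda(n))$ as its learner, to get a predictor $h_i$.
    \State $\hat L_i\gets\frac1{n-m}\sum_{r>m}\mathbf 1\{h_i(x_r)\ne y_r\}$
  \EndFor
  \If{some $\hat L_i<\hat L_0-\tau$}
    \State \Return the $h_i$ with the smallest $\hat L_i$
  \EndIf
\EndIf
\State \Return $b_r$ for a uniformly random $r\in\{m+1,\dots,n\}$
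\end{algorithmic}
\end{algorithm}

Once the budget is large enough, raising it has almost no effect on any sample.

\begin{lemma}[The Recursion Stabilizes]\label{lem:stable}
For $S\in\Omega_n$ and $B'\ge B\ge0$, the executions $R(S,B)$ and $R(S,B')$ can be coupled to return the same predictor except with probability $2^{4n^4-B}$.
\end{lemma}

We therefore use the learner $\cA(S)=R(S,5n^4)$.

\begin{theorem}[Competing with Oneself]\label{thm:upper}
\leavevmode
\begin{enumerate}
\item There is a learner that always halts and has self-regret $O(\sqrt{\log\log n/n})$.
\item For each $\theta\in(0,1/2)$, there is a polynomial-space learner with self-regret $O(n^{-1/2+\theta})$. Against wrappers with $K\ge2$, space $n^{O(1/\theta)}$ suffices.
\item If $\BPP=\PSPACE$, part 2 holds with time in place of space.
\end{enumerate}
\end{theorem}

In particular, replacing $\kappa/t$ in Theorem~\ref{thm:lower} by any function that is $\omega(1/t)$ would prove $\BPP\ne\PSPACE$. Under a cryptographic assumption, a short argument gives a much larger gap, and that gap is nearly attained.

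\begin{theorem}[Logarithmic Self-Regret]\label{thm:log}
There is a polynomial-time learner with self-regret $O(\log\log n/\log n)$. If one-way functions exist, no polynomial-time learner has self-regret $1/(\log n\,(\log\log n)^2)$.
\end{theorem}

\section{Conclusions}

The slowdown of the Turing-universal learner is necessary: no polynomial runtime class of the usual kind contains a learner that is universal for it at the rate~\eqref{eqn:intro}. A single round of data augmentation witnesses the failure. With enough computation a learner can anticipate every such augmentation, and how well it can do so in polynomial time depends on the hardness of computation. Our results leave a gap between the two assumptions that we use. \emph{If one-way functions do not exist, is there a polynomial-time learner whose self-regret decays as a power of $n$?}

\appendix
\section{Proofs}\label{app:proofs}

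In a computation on $n$ examples, we sample rational probabilities from fair coins with total error at most $n^{-2}$. This is absorbed in the error terms below. We use two known facts. The first combines the Azuma--Hoeffding bound with the maximal inequality for sub-Gaussian variables.

\begin{fact}\label{fact:holdout}
Let $z_1,\dots,z_n$ be i.i.d.\ from $\cD$. For $0\le i\le k$ and $m<r\le n$, let $h_{i,r}$ be a predictor determined by $z_1,\dots,z_{r-1}$ and independent coins. Let $\hat L_i$ and $L_i$ be the averages over $r$ of $\mathbf 1\{h_{i,r}(x_r)\ne y_r\}$ and of $\cL_\cD(h_{i,r})$. Then
\[
\E\max_i|\hat L_i-L_i|\le\sqrt{\frac{\ln(2k+2)}{2(n-m)}}.
\]
\end{fact}

\begin{fact}[Trevisan and Vadhan~\cite{tv}]\label{fact:tv}
There are a $\PSPACE$-complete Boolean function $g$ and a constant $b$ with the following properties. Write $g_\ell$ for its restriction to $\{0,1\}^\ell$, and put $\delta_\ell=(\ell+1)^{-b}$.
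\begin{enumerate}
\item A polynomial-time algorithm computes $g(x)$ given an oracle for $g$ on shorter strings.
\item Given an oracle that differs from $g_\ell$ on at most a $\delta_\ell$ fraction of inputs, a randomized polynomial-time algorithm computes $g_\ell(x)$, for each $x$, with probability at least $2/3$.
\end{enumerate}
\end{fact}

The next lemma adapts the method of~\cite{iw,barak,fs}.

\begin{lemma}\label{lem:hard}
There are an integer $C\ge1$, a randomized algorithm $U$, and a sequence of triples $(N,\ell,f)$, with $N\to\infty$, $\ell=N^{o(1)}$ and $f:\{0,1\}^\ell\to\{\pm1\}$, such that:
\begin{enumerate}
\item For each $x$, $U(N,x)$ runs in time $N^C$ and equals $f(x)$ with probability at least $1-1/N$.
\item Any fixed randomized machine that is given $N$, a uniform $x$, and uniform labeled examples of $f$, and runs for $N$ steps, mispredicts $f(x)$ with probability at least $N^{-o(1)}$.
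\end{enumerate}
\end{lemma}

\begin{proof}
Suppose first that $\BPP=\PSPACE$. Let $N$ be a large power of two and $\ell=6\log N$. By counting, some function on $\ell$ bits differs from every circuit of size $N^3$ on at least a third of the inputs. Let $f$ be the lexicographically first one. It is computable in space $N^{O(1)}$, hence in randomized time $N^{O(1)}$. Fixing the examples and coins of a machine that runs for $N$ steps gives a circuit of size $O(N^2)$. So every such machine has error at least $1/3$ for large $N$.

Now suppose that $\BPP\ne\PSPACE$. Call $g_l$ \emph{$N$-easy} if one of the first $\log N$ machines, run as in part 2, has error at most $\delta_l/8$. We claim that if $g_l$ is $N$-easy for all $l<\ell$, then one fixed algorithm computes $g_\ell$ in time $(N\ell)^{O(1)}$ with error at most $1/N$.

The algorithm builds circuits for $g_1,\dots,g_{\ell-1}$ in turn. At length $l$, the earlier circuits and Fact~\ref{fact:tv}(1) supply labeled examples. For each of the first $\log N$ machines, draw examples and coins and fix them, obtaining a circuit. By Markov's inequality, the good machine gives error at most $\delta_l/4$ with probability at least $1/2$. Repeat this, estimate all errors to within $\delta_l/4$ on fresh examples, and keep the best circuit. Its error is at most $\delta_l$. Apply Fact~\ref{fact:tv}(2), amplify by majority vote, and fix the coins to get a circuit that is correct everywhere.

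With polynomially many repetitions, each stage fails with probability at most $1/(N\ell)$. The new circuit does not contain the earlier ones, so all sizes are $(N\ell)^{O(1)}$. One more use of Fact~\ref{fact:tv}(1) computes $g_\ell$, proving the claim.

If there were an $\eta>0$ such that, for all large $N$, every length up to $N^\eta$ is $N$-easy, the claim would put $g$ in $\BPP$. So along some sequence of $N$, the least length $\ell$ that is not $N$-easy is $N^{o(1)}$. Take $f=g_\ell$. The claim gives part 1. A fixed machine is eventually among the first $\log N$, so its error exceeds $\delta_\ell/8=N^{-o(1)}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:main}}

Round $t$ up to an integer, which at most doubles it. Put $\beta=\lceil64/c\rceil$, and fix an integer $K$ with $cK/2\ge\beta^{80tC}$. Let $(N,\ell,f)$ run through the sequence of Lemma~\ref{lem:hard}. Asymptotic notation refers to $N\to\infty$ with $\cA$, $c$ and $\cD'$ fixed. Define
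\[
z=\lfloor N^{1/(40t)}\rfloor,\qquad \nu=z^{11},\qquad n_0=z^{20},\qquad m_j=\lfloor cn_j\rfloor,\qquad n_{j+1}=Km_j .
\]
Let $J$ be least with $m_J\ge N^C$. Then $J\ge1$ and $n_J\le KN^C$. Since $m_j\ge(cK/2)^j$ and $m_{J-1}<N^C$, we have $\beta^J\le\beta N^{1/(80t)}\le z$. For $0\le j\le J$, put
\[
s_j=\beta^{J-j}z^8\in[z^8,z^9],\qquad p_j=\frac{s_j}{4n_j},\qquad \gamma_j=\frac{z^2}{\lceil\sqrt{n_j}\,\rceil}.
\]

\paragraph{The distributions.}
Draw a \emph{table} $x_1,\dots,x_\nu$ independently and uniformly from $\{0,1\}^\ell$, and put $y_i=f(x_i)$. Let the header $H_j$ encode $(\cD',N,\ell,j)$, listing the support of $\cD'$ explicitly. It is thus longer than every input of $\cD'$. To draw from $\cD_j$, pick $i\in[\nu]$ uniformly and output:
\begin{itemize}
\item with probability $1/z$, the \emph{noisy} input $(H_j,0,i,x_i)$, with a random label of mean $\gamma_jy_i$;
\item with probability $p_j$, the \emph{clean} input $(H_j,1,i,x_i)$, with label $y_i$;
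\item otherwise, an example from $\cD'$.
\end{itemize}
This distribution is finite, is within $2/z$ of $\cD'$, and has inputs of $N^{o(1)}$ bits. Its Bayes error $L_j^*$ does not depend on the table. Put $u_j=\gamma_j/z$, and note that
\begin{equation}\label{eqn:u}
u_j\ge\frac{z}{2\sqrt{n_j}},\qquad p_j\le \frac{u_j}{z^2}.
\end{equation}
Predicting $-y_i$ on a noisy input costs $u_j/\nu$ above the Bayes error.

Train $\cA$ on $n_j$ examples from $\cD_j$. Let $e_j$ be the expected fraction of the $\nu$ noisy inputs on which it predicts $-y_i$, averaged also over the table. Set $e_{J+1}=0$. Then
\begin{equation}\label{eqn:A}
\E_{\rm table}\,G_{\cA,\cD_j}(n_j)\ge L_j^*+u_je_j .
\end{equation}

\paragraph{Step 1: Few labels suffice to simulate a sample.}
Suppose we know $H_j$, the table, and the labels $y_i$ for $i$ in a uniformly random set $I\subseteq[\nu]$ of size $s_j$. We show how to sample from $\cD_j^{n_j}$ within total variation $O(1/z)$, counting $I$ as part of the randomness.

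For each example, first draw its type. Then draw either its value from $\cD'$ or a uniform \emph{provisional index} in $[\nu]$. For a provisional index $i$, let $P_\pm$ be the law of a vector of independent signs of mean $\pm\gamma_j$, one for each noisy occurrence of $i$. With $\rho=(1-\gamma_j)/(1+\gamma_j)$, a vector $v$ with sum $\Sigma$ has $P_-(v)/P_+(v)=\rho^\Sigma$.

Draw $V_i^+\sim P_+$, and let $\Sigma_i$ be its sum. With probability $\min(1,\rho^{\Sigma_i})$ set $V_i^-=V_i^+$, and otherwise set $V_i^-=-V_i^+$. Since $P_+(-v)=P_-(v)$,
\[
\Pr[V_i^-=v]=\min\{P_+(v),P_-(v)\}+\max\{P_-(v)-P_+(v),0\}=P_-(v).
\]
Mark $i$ if $V_i^-\ne V_i^+$ or if $i$ has a clean occurrence.

Let $a=n_j/(z\nu)$ be the expected number of noisy occurrences of $i$, so that $\gamma_j^2a\le z^{-8}$. The variable $\Sigma_i$ is a sum of $n_j$ independent terms, and $\E\Sigma_i^2\le a+\gamma_j^2a^2\le2a$. Using $1-\rho\le2\gamma_j$,
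\[
\Pr[V_i^-\ne V_i^+]\le2\gamma_j\E|\Sigma_i|\le3z^{-4}.
\]
So at most $3z^7$ indices are marked for the first reason in expectation, and their number exceeds $s_j/2$ with probability at most $6/z$. The number of clean examples is binomial with mean $s_j/4$, and exceeds $s_j/2$ with exponentially small probability. We abort if more than $s_j$ indices are marked, which has probability $O(1/z)$.

Otherwise, choose a permutation $\pi$ of $[\nu]$ uniformly among those that map all marked indices into $I$. Replace each provisional index $i$ by $\pi(i)$. Give its clean occurrences the label $y_{\pi(i)}$. Give its noisy occurrences the labels $V_i^+$ or $V_i^-$, according to the sign of $y_{\pi(i)}$. This requires only the labels in $I$.

By symmetry, after averaging over $I$ the permutation $\pi$ is uniform, whatever the earlier choices were. With a uniform permutation and access to all labels, the same recipe gives exactly $\cD_j^{n_j}$. The error is therefore at most the probability of aborting. The procedure takes time $n_j\nu N^{o(1)}\le n_j^2$.

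\paragraph{Step 2: The wrapper.}
On $m$ examples, $W$ reads the header of the longest input and checks that $m=m_j$. On inputs of $\cD'$ it predicts the Bayes label, which it can read from the header. It treats the other inputs as follows.
\begin{itemize}
\item If $j=J$, it submits dummy examples and predicts $U(N,x_i)$, using coins drawn during training.
\item If $j<J$, it reads the table from its noisy examples and takes $I$ to be the first $s_{j+1}$ distinct indices of clean examples. It uses Step 1 to submit $Km_j=n_{j+1}$ examples of $\cD_{j+1}$. On an input with index $i$, it returns the trained predictor's value at $(H_{j+1},0,i,x_i)$.
\end{itemize}
We clock training at $O(m^2)$ and prediction at $O(m)$, with fixed outputs on any failure. These clocks allow all the steps above, since $N^C\le m_J$. The wrapper does not depend on $\cD'$ or $N$.

Consider $m_j$ examples from $\cD_j$. The header is missed with probability at most $e^{-m_j/z}\le1/n_j$. Some table entry is missed with probability at most $\nu e^{-m_j/(z\nu)}\le\nu e^{-cz^8/2}$. For $j<J$, until $I$ is complete, each example adds an index to it with probability at least $p_j/2$. Since
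\[
m_jp_j/2\ge cs_j/16\ge4s_{j+1},
\]
a Chernoff bound shows that $I$ is completed except with probability $e^{-\Omega(z^8)}$. In an infinite sequence of examples, the first $s_{j+1}$ distinct clean indices form a uniformly random set. Hence Step 1 applies, up to these failure probabilities.

It follows that, once the header is seen, $W^\cA$ predicts $-y_i$ on an expected fraction at most $e_{j+1}+O(1/z)$ of the noisy inputs. This also holds for $j=J$. Clean inputs contribute at most $p_j$ to its error. By~\eqref{eqn:u} and~\eqref{eqn:A},
\begin{equation}\label{eqn:gap}
\E_{\rm table}\big[G_{\cA,\cD_j}(n_j)-G_{W^\cA,\cD_j}(m_j)\big]\ge u_j\big(e_j-e_{j+1}-O(1/z)\big),
\end{equation}
uniformly over $0\le j\le J$.

\paragraph{Step 3: The learner fails at the smallest size.}
Consider the following machine, which receives a uniform $x$ and random examples of $f$. It chooses a uniform set $I\subseteq[\nu]$ of size $s_0$ and an independent uniform index $i$. It gives up if $i\in I$, which has probability at most $z^{-2}$. Otherwise it fills the table positions in $I$ with labeled examples, sets $x_i=x$, and fills the rest with uniform strings. It then runs Step 1 for $\cD_0$, trains $\cA$, and outputs the prediction at $(H_0,0,i,x)$.

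The table is uniform and independent of $I$ and $i$, so the machine has error at most $e_0+O(1/z)$. It is a fixed machine, and it runs in time $O(n_0^t)=O(\sqrt N)$. Lemma~\ref{lem:hard} therefore gives $e_0\ge z^{-o(1)}$.

\paragraph{Step 4: Some size has a large gap.}
The differences $e_j-e_{j+1}$ sum to $e_0$, and there are $J+1=O(\log z)$ of them. So one of them is at least $z^{-o(1)}$. For this $j$, by~\eqref{eqn:u} and~\eqref{eqn:gap}, some table gives a gap of at least $z^{1-o(1)}/\sqrt{n_j}$. Since $n_j\le KN^C$, we have $n_j^{1/(50Ct)}=O(z^{4/5})$. The gap thus exceeds $2n_j^{-1/2+1/(50Ct)}$ for large $N$. Take $\cD''=\cD_j$ and $n=n_j$. Accounting for the rounding of $t$, the lemma holds with $\kappa=1/(100C)$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:glue}

We give the argument for any gap $2\eps(n)$ in Lemma~\ref{lem:main} with $n\eps(n)\to\infty$, since we will use it again. Start with a point mass $\cD^{(0)}$ and $n_0=1$. At stage $v\ge1$, apply the lemma to $\cD^{(v-1)}$ with $\eta=2^{-v}n_{v-1}^{-2}$, obtaining $\cD^{(v)}$ and $n_v>n_{v-1}$.

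These distributions converge in total variation to a distribution $\cD$, which is within $n_v^{-2}$ of $\cD^{(v)}$. A learning curve at size at most $n_v$ involves at most $n_v+1$ draws. So replacing $\cD^{(v)}$ by $\cD$ changes it by at most $2/n_v$. The gap at $n_v$ is then at least $2\eps(n_v)-4/n_v$, which is at least $\eps(n_v)$ for large $v$. The same comparison gives the claim about input lengths. \qed

\subsection{Proof of Lemma~\ref{lem:stable}}

We first record some properties of the prior. Since $|\Omega_n|\le2^{n^4+2n}$, we have $\mu_0(\Omega_n)\le2^{-n}$. Also $k\le2^{\lambda(n)}/4$, so each row of $\Pi$ sums to at most $2^{-\lambda(n)}/4$. Hence the total weight of all paths is at most $2$, even after each weight is multiplied by $2^{\rm cost}$. In particular, paths of cost more than $4n^4$ have total weight at most $2^{-4n^4}$. Therefore
\begin{equation}\label{eqn:prior}
\sum_S\mu(S)\le2,\qquad \mu\Pi\le\mu,\qquad \mu_0\le\widetilde\mu\le\mu\le2\widetilde\mu .
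\end{equation}

Fix an integer $a\ge0$. Give each node of the recursion tree its own coins, and use the same coins in $R(S,B)$ and $R(S,B+a)$. Wrappers produce their synthetic samples before calling the learner, so corresponding nodes receive the same sample. Let $\Delta_B(S)$ be the probability that the returned predictors differ, and put $\Phi_B=\sum_S\mu(S)\Delta_B(S)$. We will show that $\Phi_B\le2^{-B}$.

Fix $n$ and write $\lambda=\lambda(n)$. The outputs can differ only if both of these events occur:
\begin{itemize}
\item[$E_1$:] In at least one execution, some candidate has $\hat L_i<\hat L_0-\tau$.
\item[$E_2$:] Either $B<\lambda$, or for some $i$ the two recursive calls return different predictors.
\end{itemize}
Draw $S$ from $\widetilde\mu$ normalized on $\Omega_n$, and condition on $z_1,\dots,z_m$ and all coins. This determines whether $E_2$ occurs, and it determines the at most $2k$ candidates. For a fixed candidate $h$, the variables
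\[
\mathbf 1\{b_r(x_r)\ne y_r\}-\mathbf 1\{h(x_r)\ne y_r\},\qquad m<r\le n,
\]
lie in $[-1,1]$. Each has nonpositive mean given the past, because $b_r$ is the Bayes rule. By Azuma--Hoeffding, $E_1$ has conditional probability at most
\[
2k\,e^{-\tau^2(n-m)/2}=2k\,e^{-4\lambda}\le\tfrac12\,2^{-4\lambda}.
\]
Passing between $\mu$ and $\widetilde\mu$ by~\eqref{eqn:prior}, we obtain
\[
\sum_{S\in\Omega_n}\mu(S)\Delta_B(S)\le2^{-4\lambda}\sum_{S\in\Omega_n}\mu(S)\Pr[E_2\mid S].
\]
If $\lambda\le B$, a union bound over $i$ gives
\[
\Pr[E_2\mid S]\le4^{\lambda}\sum_{S'}\Pi(S,S')\,\Delta_{B-\lambda}(S').
\]
If $\lambda>B$, we bound this probability by $1$. Now sum over $n$, group the terms by the value $l=\lambda(n)\ge2$, and use $\mu\Pi\le\mu$ within each group. This gives
\[
\Phi_B\le\sum_{l=2}^{B}4^{-l}\,\Phi_{B-l}+2\cdot2^{-4(B+1)}.
\]
By induction on $B$, the right side is at most $2^{-B}/2+2^{-B}/8\le2^{-B}$. Finally, for $S\in\Omega_n$ we have $\Delta_B(S)\le\Phi_B/\mu_0(S)\le2^{4n^4-B}$. \qed

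\subsection{Proof of Theorem~\ref{thm:upper}}

\paragraph{Self-regret.}
Let $W=W_i$ have factor $K$. Take $n$ so large that $i\le k$ and the clock and truncation do not affect $W$. Put $B^*=5(Kn)^4+\lambda(n)$.

The option chosen by $R(S,B^*)$, whether a candidate or the default, has score at most $\hat L_i+\tau$. Apply Fact~\ref{fact:holdout} with $h_{0,r}=b_r$. The expected error of $R(S,B^*)$ is then at most
\[
\E\,\cL_\cD(h_i)+\tau+2\sqrt{\frac{\ln(2k+2)}{2(n-m)}}
=\E\,\cL_\cD(h_i)+O\big(\sqrt{\lambda(n)/n}\big).
\]
By Lemma~\ref{lem:stable}, $\cA(S)$ agrees with $R(S,B^*)$ except with probability $2^{-n^4}$. By the same lemma, the recursive call made for $W_i$ agrees with a call to $\cA$ except with probability $2^{-(Km)^4}$. Hence, for every $\cD$,
\[
G_{\cA,\cD}(n)\le G_{W^\cA,\cD}(m)+O\big(\sqrt{\lambda(n)/n}\big).
\]
The recursion halts because the budget decreases. Taking $\lambda(n)=2+\lceil\log\log(n+1)\rceil$ proves part 1.

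\paragraph{Space.}
For part 2 we may take $\theta$ rational. Add $\lceil n^{2\theta}\rceil$ to the previous choice of $\lambda(n)$. The recursion has depth at most $5n^4$. A node that recurses has size at most $(5n^4)^{1/(2\theta)}$, and its children are larger by at most a logarithmic factor. So all nodes have size $n^{O(1/\theta)}$. A predictor is stored as the wrapper states along one branch, followed by the data defining one default predictor.

To evaluate a default predictor at size $n'$, enumerate the completions of the sample and the paths defining $\widetilde\mu$, including the wrappers' coins, and add their dyadic weights. These paths have length at most $4n'^4$ and visit sizes $n'^{O(1/\theta)}$. The total space is therefore $n^{O(1/\theta^2)}$.

If we enumerate only wrappers with $K\ge2$, sizes never decrease along a path, since $2\lfloor0.99n\rfloor\ge n$ for $n\ge2$. A default predictor then needs space $n'^{O(1)}$, and the total is $n^{O(1/\theta)}$.

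\paragraph{Time.}
Let $s$ be the space bound. Training always halts, so it takes $2^{O(s)}$ steps. By recursive squaring of its transition matrix, the probability that its output has a given prefix can be computed to polynomially many bits in space $s^{O(1)}$. If $\BPP=\PSPACE$, this takes randomized time $s^{O(1)}$ with exponentially small error, so we can sample the model bit by bit. Prediction also takes randomized time $s^{O(1)}$; we amplify it and draw its coins during training. The resulting predictor has a law within total variation $2^{-n}$ of the original. This changes the self-regret by $2^{-\Omega(n)}$. \qed

\subsection{Proof of Theorem~\ref{thm:log}}

\paragraph{Upper bound.}
We keep the enumeration, clocks and truncation of Algorithm~\ref{alg:rec}. Let $Q(S,d)$ return a constant predictor if $d=0$ or $k=0$. Otherwise it runs $W_1,\dots,W_k$ on $z_1,\dots,z_m$, with $Q(\cdot,d-1)$ as their learner, and returns the candidate with the least holdout error. For $n\ge4$, the learner $\cA$ runs $Q(S,d)$ with $d$ uniform in $\{1,\dots,d_n\}$, where $d_n=\lceil\log n/\log\log n\rceil$.

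As long as sizes are at most $n^3$, each level multiplies both the size and the number of nodes by at most $3\log n$. Since $(3\log n)^{d_n}=n^{1+o(1)}$, sizes do stay below $n^3$ for large $n$. So training takes polynomial time. Prediction does too, because each wrapper makes one query.

Fix $W$ and $\cD$, and let $g_d\in[0,1]$ be the expected error of $W^{Q(\cdot,d)}$ on $m$ examples. For large $n$, Fact~\ref{fact:holdout} and the definition of $\cA$ give
\[
G_{\cA,\cD}(n)\le\frac1{d_n}\sum_{d=0}^{d_n-1}g_d+O\Big(\sqrt{\tfrac{\log\log n}{n}}\Big),
\qquad
G_{W^\cA,\cD}(m)=\frac1{d_{Km}}\sum_{d=1}^{d_{Km}}g_d .
\]
For large $n$ we have $|d_{Km}-d_n|\le1$, so the two averages differ by $O(1/d_n)$.

\paragraph{Lower bound.}
Let $\cA$ run in polynomial time, and put $\eps(n)=1/(\log n\,(\log\log n)^2)$. By Appendix~\ref{app:glue}, it suffices to prove the conclusion of Lemma~\ref{lem:main} with $c=0.99$ and gap $2\eps(n)$. One-way functions give a polynomial-time generator $\Gamma:\{0,1\}^s\to\{0,1\}^{2s}$ whose output no randomized polynomial-time algorithm distinguishes from uniform with non-negligible advantage~\cite{hill}.

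Given $\cD'$ and $\eta$, fix a rational $w$ with $0<w<\min(\eta,1)$, and let $H$ encode $(\cD',w,s)$ as before. With probability $1-w$, the distribution $\cD''$ draws from $\cD'$. Otherwise it draws a uniform label and outputs the input $(H,v)$. Here $v$ is a random output of $\Gamma$ if the label is $+1$, and is uniform in $\{0,1\}^{2s}$ if the label is $-1$. Let $L^*$ be the Bayes error of $\cD''$.

The wrapper has $K=2$ and reads $H$ from its longest input. If $m<4^s$, it generates $2m$ fresh examples of $\cD''$, submits them, and forwards test inputs unchanged. If $m\ge4^s$, it computes the Bayes label by trying all seeds.

Let $n_0=s^a$, where the integer $a$ is large enough that, for large $s$, inputs have at most $n_0^\eta$ bits and each example can be generated in time $\sqrt{n_0}$. Put $m_j=\lfloor0.99n_j\rfloor$ and $n_{j+1}=2m_j$, and let $J$ be least with $m_J\ge4^s$. Put $e_j=G_{\cA,\cD''}(n_j)-L^*$ for $j\le J$, and $e_{J+1}=0$. The header is missed with probability $(1-w)^{m_j}$, so for large $s$,
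\[
G_{\cA,\cD''}(n_j)-G_{W^\cA,\cD''}(m_j)\ge e_j-e_{j+1}-1/n_j .
\]

A distinguisher can sample $\cD''$ and train $\cA$ at size $n_0$ in time $s^{O(1)}$. So the error of $\cA$ on the new inputs is at least $1/2-o(1)$, while the Bayes error on them is at most $2^{-s}$. Thus $e_0\ge w/3$. If every gap were below $2\eps(n_j)$, then summing over $j$ and using $n_j\ge1.5^jn_0$ would give
\[
\frac w3\le\sum_{j=0}^J\Big(2\eps(n_j)+\frac1{n_j}\Big)=O\Big(\frac1{\log\log n_0}\Big).
\]
This is false for large $s$, so some $n_j$ has the required gap. \qed

\end{document}
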